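# EXACT LOCAL MINIMAX RISK OVER SPECTRAL ENVELOPE CLASSES FOR MILDLY ILL-POSED DECONVOLUTION ON LOCALLY COMPACT ABELIAN GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral cut-off is known to attain the minimax rate when the spectral transform of the input is bounded by a given envelope. We determine the constant when the spectral domain is a locally compact Abelian group on which operator and envelope vary slowly, as they do under polynomial decay. The constant is expressed through the risk of estimating a bounded signal in stationary Gaussian noise. For indirect regression on compact groups, with a continuous positive design density, we obtain the exact asymptotic minimax risk. For density deconvolution, under further regularity conditions, we obtain the exact local minimax risk at every member of the class, and one estimator attains it everywhere. The global risk is given by a bounded normal mean formula if the dual group is totally disconnected, and is strictly smaller on $\mathbb R^d$. Linear filters are never asymptotically minimax in this density model, and on $\mathbb R^d$ their local inefficiency is unbounded.

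*Key words and phrases:* Abstract inverse estimation, deconvolution, exact minimax constant, hyperrectangle, bounded normal mean, locally compact Abelian group.

## 1. Introduction and preliminaries

We study the precise asymptotic size of the minimax risk in indirect curve estimation. As in van Rooij and Ruymgaart (2001), a sample $X_1,\dots,X_n$ carries information on $p=K\theta$. Here $K$ is a bounded injective operator and $\theta$ lies in a subset $\Theta$ of a separable real Hilbert space $\mathbb H$. Preconditioning and the spectral theorem give

$$q:=K^*p=U^{-1}M_\rho U\theta, \tag{1.1}$$

where $M_\rho$ is multiplication by $\rho$.

Our spectral domain will be a group. Let $\mathbb G$ be a second countable, nondiscrete, locally compact Abelian group with dual $\Gamma$, both written additively. Their Haar measures $\mu$ and $\nu$ are scaled so that the Fourier transform $(\mathcal Ff)(\gamma)=\tilde f(\gamma)=\int f\gamma\,d\mu$ is unitary. We suppose that $U$ maps $\mathbb H$ isometrically onto the Hermitian functions in $L^2(\nu)$, that is, those with $f(-\gamma)=\overline{f(\gamma)}$. We also suppose that $\rho=|\omega|^2$, with $\omega$ continuous, Hermitian and free of zeros.

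A *window* is a relatively compact Borel set $F\subset\Gamma$ of positive measure, and $\|\cdot\|_F$ is the norm of $L^2(F)$. A function on $\mathbb G$ is *band-limited* if it is integrable and continuous and its transform has compact support.

In the two basic examples $K\theta=w*\theta$ for a real $w\in L^1\cap L^2$, so that $U=\mathcal F$ and $\omega=\tilde w$.

*Example 1.1.* In density deconvolution $w$ is a probability density, $\Theta$ consists of the square integrable probability densities, and the $X_k$ are independent with density $p=w*\theta$.

*Example 1.2.* In indirect regression $\mathbb G$ is compact, $\Theta=\mathbb H$, and we observe independent copies of $(Y,Z)$ with $Y=p(Z)+E$. The design point $Z$ has a known continuous density $f_1>0$. The error $E$ is independent of $Z$. It has a known absolutely continuous density $f_2$ with mean zero, finite variance and finite Fisher information $\mathcal I$ for location.

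Fix a continuous, even, strictly positive envelope $\ell\in L^2(\nu)$, and write

$$\Theta_0:=\{\theta\in\Theta:|U\theta|\le\ell\},\qquad \mathcal R_n(\Theta'):=\inf_T\sup_{\theta\in\Theta'}\mathbf E\|T-\theta\|^2,$$

$$\tau_n:=\ell\sqrt{n\rho},\qquad V_n:=\int\min\{\ell^2,1/(n\rho)\}\,d\nu .$$

Note that $V_n\ge V_1/n$. The main result of van Rooij and Ruymgaart (2001, Theorem 2.3) gives conditions under which $\mathcal R_n(\Theta_0)$ has the order of $V_n$ and spectral cut-off attains that order. It leaves the constant open.

Rate results have since been extended to general spectral regularization (Bissantz *et al.* (2007)) and to kernels whose transform has zeros (Hall and Meister (2007), Belomestny and Goldenshluger (2021)). Efficiency for linear functionals is treated in van Rooij *et al.* (1999). Exact constants for the integrated risk are known over ellipsoids, where linear filters suffice; see Pinsker (1980), Efromovich (1997), Cavalier and Tsybakov (2002), and Butucea and Tsybakov (2008).

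For envelope classes the closest result is that of Donoho *et al.* (1990). In a Gaussian sequence model with independent coordinates, the minimax risk over a hyperrectangle is a sum of bounded normal mean risks, and linear rules lose at most 25 percent. Let $r(\tau)$ be the minimax quadratic risk for estimating $s\in\mathbb C$, $|s|\le\tau$, from $s+N$, where $N$ is circular complex normal with $\mathbf E|N|^2=1$. In Example 1.1 the analogues of their minimax and linear minimax risks are

$$J_n^*:=\int\frac{r(\tau_n)}{n\rho}\,d\nu,\qquad J_n^{\rm lin}:=\int\frac{\ell^2}{1+n\rho\ell^2}\,d\nu . \tag{1.2}$$

The second corresponds to the filter of Watson and Leadbetter (1963). On the circle, the first is what asymptotic equivalence (Nussbaum (1996)) would lead one to expect.

However, the errors at neighbouring frequencies are correlated, and this changes the constant. For a finite nonzero measure $v$ on $\mathbb G$, identified with its density if it has one, let $N_v$ be the centered circular complex Gaussian field on $\Gamma$ with $\mathbf EN_v(u)\overline{N_v(t)}=\tilde v(u-t)$. Define

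$$r_v(\tau):=\inf_F\frac1{\nu(F)}\inf_\delta\sup_{|s|\le\tau}\mathbf E\|\delta(s+N_v)-s\|_F^2,\qquad J_n(v):=\int\frac{r_v(\tau_n)}{n\rho}\,d\nu . \tag{1.3}$$

Here $F$ runs through the windows, $s$ through the measurable functions on $F$ bounded by $\tau$, and $\delta$ through the rules that observe $s+N_v$ on $F$.

In Section 2 we give abstract conditions under which the minimax risk is asymptotic to $J_n(v)$. In Section 3 we verify them, assuming (2.1) and (2.2), and for densities also (3.1) and (3.2). In Example 1.2 we find $\mathcal R_n(\Theta_0)\sim J_n(1/(\mathcal If_1))$. In Example 1.1 the local minimax risk at $\theta_0$ is asymptotic to $J_n(w*\theta_0)$. The global risk is asymptotic to $J_n^*$ if $\Gamma$ is totally disconnected, but on $\mathbb R^d$ its ratio to $J_n^*$ stays below a constant less than 1. Section 4 contains examples, and shows that on $\mathbb R^d$ the local constant can be arbitrarily small. To our knowledge neither the formula (1.3) nor this dependence on the group has been established before.

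There are three limitations. Our conditions cover polynomial decay but exclude, for instance, normal kernels. The function $r_v$ is given by a variational formula and not in closed form. The global constant for densities on $\mathbb R^d$ is bounded from both sides but not identified.

Several tools are borrowed. We use limits of experiments and one-step estimation (van der Vaart (1998)), Assouad's device of revealing all blocks of a prior but one, and the formula for a normal posterior mean in Brown (1971). The commutator estimate in Lemma 2.3 is modelled on the localization technique for Schrödinger operators (Cycon *et al.* (1987)).

## 2. Exact asymptotics for abstract estimators

Let $\lambda_n$ be the probability measure on $\Gamma$ with density $V_n^{-1}\min\{\ell^2,1/(n\rho)\}$. Throughout we assume that there are symmetric windows $E_n$ with $\lambda_n(E_n)\to1$ such that, for every choice of $\gamma_n\in E_n$,

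$$2\gamma_n\to\infty,\qquad \frac{\ell(\gamma_n+u)}{\ell(\gamma_n)}\to1,\qquad\frac{\rho(\gamma_n+u)}{\rho(\gamma_n)}\to1, \tag{2.1}$$

uniformly for $u$ in compact sets. We also assume that

$$\lim_{M\to\infty}\liminf_{n\to\infty}\lambda_n(D_n)=1,\qquad D_n:=E_n\cap\{1/M\le\tau_n\le M\}. \tag{2.2}$$

By (2.1), $\lambda_n(S+u)\ge(1-o(1))\lambda_n(S\cap E_n)$ for Borel sets $S$. Applying this also to complements gives the first of the following relations, for compact $Q$; the second is immediate for $M\ge1$:

$$\sup_{u\in Q}\sup_S|\lambda_n(S+u)-\lambda_n(S)|\to0,\qquad\int_{D_n}\frac{d\nu}{n\rho}\le M^2V_n. \tag{2.3}$$

Three devices will be used repeatedly. The first is the minimax theorem of Fan (1953). If $x$ ranges over a compact convex set and $y$ over a convex set, and $f(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

The second is averaging. If $T_\gamma$ estimates a function $f$ on $\gamma+F$, put $T(t):=\nu(F)^{-1}\int_FT_{t-u}(t)\,d\nu(u)$. By Jensen's inequality and Fubini's theorem,

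$$\|T-f\|^2\le\frac1{\nu(F)}\int\|T_\gamma-f\|^2_{\gamma+F}\,d\nu(\gamma). \tag{2.4}$$

The same holds for a finite set $F$, with counting measure on $F$ and its translates.

The third is smoothing. Let $\Phi$ be convolution with a bounded even probability density $\phi$ on $\Gamma$ that has compact support $Q_0\ni0$. Put $e:=(\mathcal F^{-1}\phi)^2$. Then $e$ is band-limited, $0\le e\le1$, and $\Phi N_v$ has the law of $N_{ev}$. Moreover,

$$\mathbf E|N_v(u)-\Phi N_v(u)|^2=\int(1-\mathcal F^{-1}\phi)^2dv, \tag{2.5}$$

which tends to 0 as $Q_0$ shrinks to $\{0\}$.

Since the loss is convex, randomized rules may be used freely.

LEMMA 2.1. *For every compact $Q\ni0$ and $\varepsilon>0$ there are a window $F$ and a Borel function $\chi:\Gamma\to[0,1]$ with these properties.*

(a) *If $\chi(u)>0$ then $u+Q\subset F$. For $t\in Q$ we have $|\chi(\cdot+t)-\chi|\le\varepsilon$. The set $F_0:=\{u:\chi=1\text{ on }u+Q\}$ has measure at least $(1-\varepsilon)\nu(F)$.*

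(b) *For some countable set $A$, the tiles $a+F$ and $-(a+F)$, $a\in A$, are pairwise disjoint, and the $\lambda_n$-measure of their union tends to 1.*

PROOF. The set $Q$ lies in a compactly generated open subgroup $\Gamma_1\cong\mathbb R^j\times\mathbb Z^k\times C$, with $C$ compact (Hewitt and Ross (1963), Theorem 9.8). Let $\Gamma_2:=\{\gamma:2\gamma\in\Gamma_1\}$. Outside $\Gamma_2$ the cosets of $\Gamma_1$ form pairs under reflection.

If $j+k=0$, take $F=\Gamma_1$, $\chi=\mathbf 1_F$, and one coset from each pair. By (2.1), $\Gamma_2$ eventually misses $E_n$.

Otherwise let $F$ be the product of $C$ and a half-open cube of side $N$. Let $\chi$ rise linearly from 0 to 1 across an inner boundary layer of large fixed width. Then (a) holds for large $N$, and translates of $F$ tile every coset. Keep the tiles in one coset of each pair. On $\Gamma_2$ let $\xi(\gamma)$ be the first coordinate of $2\gamma$, and keep the tiles on which $\xi>0$. The kept tiles and their reflections miss only a subset of the slab $\{\gamma\in\Gamma_2:|\xi(\gamma)|\le2N\}$. This slab has infinitely many disjoint translates, so its $\lambda_n$-measure tends to 0 by (2.3). ∎

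LEMMA 2.2. (a) *The risk $r_v(\tau)$ is nondecreasing in $v$ and $\tau$, and is at most $\min\{\tau^2,v(\mathbb G)\}$. For $c\ge1$ we have $r_v(c\tau)\le c^2r_v(\tau)$ and $r_{cv}\le c\,r_v$. If $v$ has a continuous density, then $r_v(\tau)>0$ for $\tau>0$, so that $J_n(v)\asymp V_n$.*

(b) *Given $\varepsilon>0$ and finitely many values of $\tau$, there are windows $F\subset F'$ and bounded Lipschitz maps $\delta_\tau:L^2(F')\to L^2(F)$ such that*

$$\sup_{|s|\le\tau}\mathbf E\|\delta_\tau(s+N_v)-s\|_F^2\le\nu(F)\{r_v(\tau)+\varepsilon\}.$$

PROOF. (a) Monotonicity in $v$ holds because independent noise can be added to the data. The rules $\delta=0$ and $\delta(y)=y$ give the upper bound. The two inequalities follow from monotonicity and $r_{c^2v}(c\tau)=c^2r_v(\tau)$.

A translation of $v$ multiplies $N_v$ by a character and leaves $r_v$ unchanged. For positivity we may therefore assume $v\ge b^2$, where $b=c\,\mathbf 1_B*\mathbf 1_B$ for a symmetric compact neighbourhood $B$ of 0 and some $c>0$. Then $\tilde b\ge0$ is integrable, and is bounded away from 0 on a compact neighbourhood $Q$ of 0. Partition $\Gamma$, as in the preceding proof, into tiles $F_j$ of equal measure such that each set $u-Q$ meets a bounded number of them.

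Let $\xi=\pm\tau/\|\tilde b\|_1$, with independent fair signs on the tiles, and put $s=\tilde b*\xi$. Then $s+N_{b^2}$ is distributed as $\tilde b*(\xi+\dot W)$, with $\dot W$ complex white noise. Given $\xi+\dot W$ the signs remain independent, and they have the same positive expected posterior variance. So the Bayes risk for $s(u)$ is at least a positive multiple of $\sum_j\{\int_{F_j}\tilde b(u-t)\,d\nu(t)\}^2$. This sum is bounded away from 0 uniformly in $u$.

(b) Start with a nearly optimal window $F_\tau$ and rule for each $\tau$. Take $F$ from Lemma 2.1, with $Q$ containing every $F_\tau-F_\tau$. Apply (2.4) to $s\mathbf 1_F$, using the given rule on the translates of $F_\tau$ inside $F$ and 0 on the other translates. The risk per unit volume increases by at most $\tau^2\nu(F\setminus F_0)/\nu(F)$. Thus one window $F$ is nearly optimal for all the given $\tau$.

Put $F':=F+Q_0$. The operator $\Phi:L^2(F')\to L^2(F)$ is Hilbert–Schmidt, so it maps $\{|s|\le\tau\}$ onto a compact set $\mathcal C$ of functions bounded by $\tau$. Since $ev\le v$, every prior on $\mathcal C$ has Bayes risk, for the noise $\Phi N_v$, at most the minimax risk on $F$ for the noise $N_v$. Bounded Lipschitz rules approximate each Bayes rule in mean square, and their risks are continuous on $\mathcal C$. By the minimax theorem some bounded Lipschitz rule $\delta$ nearly achieves this bound on all of $\mathcal C$.

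Let $\delta_\tau(y)$ be the pointwise projection of $\delta(\Phi y)+y-\Phi y$ onto the disc of radius $\tau$. Before projection the error is $\{\delta(\Phi y)-\Phi s\}+\{N_v-\Phi N_v\}$. The claim follows from (2.5) when $Q_0$ is small. ∎

LEMMA 2.3. *Let $0\le v\in L^1\cap C_0(\mathbb G)$, $\varepsilon>0$ and $M<\infty$. There is a band-limited $e$, $0\le e\le1$, such that for each $\eta>0$ some window $F$ from Lemma 2.1 has the following property. For every $\tau\le M$ there is a symmetric, finitely supported prior $\pi_\tau$ on band-limited functions $g$ with $|\tilde g|\le\tau\mathbf 1_F$, under which the Bayes risk for estimating $\tilde g$ from $\tilde g+N_{e(v+\eta)}$, observed on all of $\Gamma$, is at least $\nu(F)\{r_v(\tau)-\varepsilon\}$.*

PROOF. Choose $\phi$, and with it $e$, so that (2.5) is at most $\varepsilon_1^2$, where $\varepsilon_1$ is specified below. The covariance operator of $N_v$ on $L^2(\nu)$ is $B^2$, with $B=\mathcal FM_{\sqrt v}\mathcal F^{-1}$. Because $\sqrt v\in C_0(\mathbb G)$, the operator $B$ is a norm limit of convolutions with compactly supported continuous functions $b$. The commutator of such a convolution with multiplication by $\chi$ has norm at most

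$$\|b\|_1\sup_{t\in\operatorname{supp}b}\|\chi(\cdot-t)-\chi\|_\infty .$$

So Lemma 2.1 provides $F$ and $\chi$, with $Q\supset Q_0$ and $\nu(F\setminus F_0)\le\varepsilon_1\nu(F)$, for which $2\|B\|\,\|\chi B-B\chi\|\le\eta$. Consequently

$$\Phi\chi B^2\chi\Phi\le\Phi(B\chi^2B+\eta)\Phi\le\Phi(B^2+\eta)\Phi . \tag{2.6}$$

The last operator is the covariance of $N_{e(v+\eta)}$.

Consider the signals $\tilde g=\Phi(\chi s)$ with $|s|\le\tau$. Each $g$ is a product of two $L^2$-functions and hence is band-limited. Also $|\tilde g|\le\tau\mathbf 1_F$. Let $R^*\le M^2\nu(F)$ be the minimax risk over these signals in the noise $N_{e(v+\eta)}$.

Given $y=s+N_v$ on $F$, by (2.6) we can generate $\tilde g+N_{e(v+\eta)}$ by adding independent Gaussian noise to $\Phi(\chi y)$. On $F_0$ we have $s=\tilde g+(s-\Phi s)$. Estimate the second term there by $y-\Phi y$, and estimate $s$ by 0 on $F\setminus F_0$. It follows that

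$$\nu(F)r_v(\tau)\le\big(\sqrt{R^*}+\varepsilon_1\sqrt{\nu(F)}\big)^2+\varepsilon_1M^2\nu(F).$$

For small $\varepsilon_1$, depending only on $\varepsilon$ and $M$, this gives $R^*\ge\nu(F)\{r_v(\tau)-\varepsilon/2\}$.

Since $\int|g|^2/\{e(v+\eta)\}\,d\mu\le\|\chi s\|^2/\eta$, the laws of the observation are dominated by the law $P_0$ of the noise. The rules with $\|\delta\|_F^2\le\tau^2\nu(F)$ form a weakly compact convex subset of $L^2(P_0;L^2(F))$. On it each risk is convex and norm continuous, hence weakly lower semicontinuous. By the minimax theorem, $R^*$ is the supremum of the Bayes risks of finitely supported priors. The Bayes risk is concave and invariant under $g\mapsto-g$, so symmetrizing a prior does not lower it. ∎

We return to the statistical model. Let $\Theta_n\subset\Theta_0$, and let $0\le v\in L^1\cap C_0(\mathbb G)$ be nonzero. Following van Rooij and Ruymgaart (2001), suppose that there is an unbiased estimator $\hat q$ of $q$ with

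$$\operatorname{Var}(U\hat q)(\gamma)\le C\rho(\gamma)/n,\qquad\gamma\in\Gamma,\ \theta\in\Theta_0. \tag{2.7}$$

The cut-off estimator $\mathbf 1_{\{\tau_n\ge1\}}U\hat q/\rho$ of $U\theta$ then has pointwise mean square error at most $(C+1)\min\{\ell^2,1/(n\rho)\}$. For the constant we also need a limit law.

*Condition* A. There are statistics $\hat s_n(\gamma)$ such that, for all $\theta_n\in\Theta_n$, all $\gamma_n\in E_n$ and every window $F$, the field $(\hat s_n-\sqrt n\,\omega U\theta_n)(\gamma_n+\cdot)$ converges under $\theta_n$ in law to $N_v$ in $L^2(F)$.

THEOREM 2.1. *Under* (2.1), (2.2), (2.7) *and Condition* A *we have $\mathcal R_n(\Theta_n)\le(1+o(1))J_n(v)$.*

PROOF. Fix $M$ and $\varepsilon$. For $\gamma\in D_n$ let $\tau(\gamma)$ be the smallest integer power of $1+\varepsilon$ that is at least $(1+\varepsilon)\tau_n(\gamma)$. Only finitely many values occur, and we apply Lemma 2.2(b) to them. Put

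$$T_\gamma(\gamma+u):=\frac{\delta_{\tau(\gamma)}\big(\hat s_n(\gamma+\cdot)\big)(u)}{\sqrt n\,\omega(\gamma+u)},\qquad u\in F,\ \gamma\in D_n. \tag{2.8}$$

For $\gamma\notin D_n$ let $T_\gamma$ be the cut-off estimator. Average as in (2.4), project onto the Hermitian functions, and apply $U^{-1}$.

For large $n$ and $\gamma\in D_n$, the signal $s=\sqrt n(\omega U\theta)(\gamma+\cdot)$ is bounded by $\tau(\gamma)$ on $F'$, by (2.1). The functions $y\mapsto\|\delta_\tau(s+y)-s\|_F^2$ are bounded and Lipschitz, uniformly in $s$. So Condition A makes the Gaussian approximation to their expectations uniform in $\theta\in\Theta_n$ and $\gamma\in D_n$. The risk is therefore at most

$$(1+o(1))\int_{D_n}\frac{(1+\varepsilon)^4r_v(\tau_n)+2\varepsilon}{n\rho}\,d\nu+(C+1)V_n\sup_{u\in F}\lambda_n(D_n^c+u).$$

Divide by $V_n$ and use (2.2) and (2.3), letting first $n\to\infty$, then $\varepsilon\to0$, and then $M\to\infty$. ∎

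For the lower bound, the Fisher information condition of van Rooij and Ruymgaart (2001) is replaced by local asymptotic normality on blocks. A *block prior* has three ingredients:

- a window $F$;
- finite sets $A_n\subset E_n-F$ such that the sets $\pm(a+F)$, $a\in A_n$, are pairwise disjoint and $\sum_{a\in A_n}1/(n\rho(a))=O(V_n)$;
- independent random band-limited functions $g_a$, $a\in A_n$, with $\tilde g_a=0$ off $F$, whose laws are symmetric, finitely supported, and taken from a finite list that does not depend on $n$.

Let $S_n$ be the union of the sets $\pm(a+F)$. Define $h\in\mathbb H$ by $Uh=0$ off $S_n$ and

$$\sqrt n\,(\omega Uh)(a+u)=\tilde g_a(u),\qquad a\in A_n,\ u\in F. \tag{2.9}$$

*Condition* B. For each $\varepsilon\in(0,1)$ and each band-limited $e$ with $0\le e\le1$ there is an $\eta>0$ with the following property. For every block prior with $|Uh|\le(1-\varepsilon)\ell$ there exist an integrable $v_1\ge e\{(1-\varepsilon)v+\eta\}$ and, for large $n$, parameters $\theta_h\in\Theta_n$ such that:

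(i) $\mathbf E\|U\theta_h-Uh\|_{S_n}^2=o(V_n)$.

(ii) Let $a=a_n\in A_n$, along any subsequence on which the law of $g_a$ is fixed. Consider the experiment with parameter $g_a=g$ in which the other $g_b$ and a sample under $\theta_h$ are observed. It is a randomization of an experiment that converges weakly to the shift experiment $\tilde g+N_{v_1}$.

Weak convergence means convergence in law of the likelihood ratios. In the shift experiment the log-likelihood ratios with respect to $g=0$ are jointly normal. Their means are minus half their variances, and their covariances are

$$2\operatorname{Re}\int g\overline{g'}/v_1\,d\mu . \tag{2.10}$$

THEOREM 2.2. *Under* (2.1), (2.2) *and Condition* B *we have $\mathcal R_n(\Theta_n)\ge(1-o(1))J_n(v)$.*

PROOF. Fix $M$ and a small $\varepsilon$, and put $v':=(1-\varepsilon)v$. Take $e$ from Lemma 2.3 for $v'$, then $\eta$ from Condition B, and then $F$ and the $\pi_\tau$ from Lemma 2.3. Let $A_n$ consist of those $a\in A$ whose tile meets $D_n$. Let $\tau(a)$ be the largest integer power of $1+\varepsilon$ not exceeding $(1-2\varepsilon)\tau_n(a)$, and draw $g_a$ from $\pi_{\tau(a)}$. By (2.1), $\int_{S_n}(n\rho)^{-1}d\nu\le(1+o(1))M^2V_n$, and for large $n$ this is a block prior with $|Uh|\le(1-\varepsilon)\ell$.

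Any estimator $T$ yields the estimator $\sqrt n(\omega UT)(a+\cdot)$ of $\tilde g_a$. With finitely many parameter values, the Bayes risk is the expectation of a bounded continuous function of the posterior probabilities. It therefore converges when the experiments converge weakly. By (ii), Lemma 2.3 and $v_1\ge e(v'+\eta)$,

$$\mathbf E\|UT-Uh\|_{S_n}^2\ge(1-o(1))\sum_{a\in A_n}\frac{2\nu(F)}{n\rho(a)}\{r_{v'}(\tau(a))-2\varepsilon\}_+ ,$$

uniformly in $T$. By Lemmas 2.1(b) and 2.2(a), the right side is at least

$$(1-O(\varepsilon))\int_{D_n}\frac{r_v(\tau_n)}{n\rho}\,d\nu-\{2\varepsilon M^2+o(1)\}V_n .$$

By (i) and the triangle inequality, the same bound holds with $\theta_h$ in place of $h$. Let $\varepsilon\to0$ and then $M\to\infty$. ∎

Together the two bounds give the main abstract result.

THEOREM 2.3. *Suppose that* (2.1), (2.2) *and* (2.7) *hold, and that Conditions* A *and* B *hold with the same $v$. Then $\mathcal R_n(\Theta_n)/J_n(v)\to1$.*

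We finish this section by comparing $r_v$ with $r$. Suppose $s_0,s_1\in\mathbb C$, with $|s_j|\le\tau$, are observed with jointly circular normal errors of unit variance and correlation $c$. Let $r(\tau,c)$ be the minimax risk for the average of the two squared errors.

LEMMA 2.4. *Let $\tau>0$. Then $r(\tau,c)\le r(\tau)$, with strict inequality if $0<|c|<1$. For a probability density $v$ we have $r_v(\tau)\le r(\tau)$, with equality if and only if $v$ is uniform on a coset of a compact open subgroup.*

PROOF. Let $\delta$ be a scalar minimax rule with $|\delta|\le\tau$. Applying it to both coordinates gives $r(\tau,c)\le r(\tau)$. Suppose equality holds with $0<|c|<1$. After rotating one coordinate, $c$ is real. A least favourable prior exists by compactness, and $(\delta(y_0),\delta(y_1))$ must be its posterior mean.

In real coordinates this posterior mean is $y+\Sigma\nabla\log f(y)$, where $\Sigma$ is the noise covariance and $f$ is the smooth marginal density. So $\psi(y):=\delta(y)-y$ has a smooth version, and for a constant $k>0$,

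$$\nabla_{y_0}\log f=k\{\psi(y_0)-c\psi(y_1)\},\qquad\nabla_{y_1}\log f=k\{\psi(y_1)-c\psi(y_0)\}.$$

Equality of mixed partial derivatives gives $D\psi(y_1)=D\psi(y_0)^\top$ for all $y_0,y_1$. Hence $\delta$ is affine and, being bounded, constant. Its maximal risk is then at least $\tau^2$. But the rule $\tau^2y/(1+\tau^2)$ has maximal risk $\tau^2/(1+\tau^2)$, which is a contradiction.

Next, averaging over the translates of $\{0,u\}$ inside a large window, as in Lemma 2.2(b), shows that $r_v(\tau)\le r(\tau,\tilde v(u))$ for $u\neq0$. So $r_v(\tau)=r(\tau)$ forces $|\tilde v|$ to take only the values 0 and 1. Then $\Lambda:=\{|\tilde v|=1\}$ is a compact open subgroup on which $\tilde v$ is a character. This means that $v$ is uniform on a coset of the annihilator of $\Lambda$.

Conversely, for such $v$ we may assume $\tilde v=\mathbf 1_\Lambda$. The noise is then constant on each coset of $\Lambda$ and independent across cosets. Independent least favourable constants on the cosets give $r_v(\tau)\ge r(\tau)$. ∎

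## 3. Application to deconvolution

We first consider Example 1.1, in which the perturbations must remain probability densities. For this we impose two conditions.

**(3.1)** For each compact $Q\subset\Gamma$ there is an $m\in L^1(\mu)$ such that, for all large $n$ and all $\gamma\in E_n$, some function $k_\gamma$ with $|k_\gamma|\le m$ satisfies $\tilde k_\gamma(u)=\tilde w(\gamma)/\tilde w(\gamma+u)$ for $u\in Q$.

**(3.2)** We have $\ell(0)>1$ and $V_n\log n\to0$. There are a number $k_0\ge1$ and probability measures $\kappa_n$ such that $|\tilde\kappa_n|\le n^{k_0}\ell$ for large $n$, and $\tilde\kappa_n\to1$ uniformly on $Q\cup(E_n+Q)$ for each compact $Q$.

On a compact group (3.1) follows from (2.1), because $Q$ is then finite. Section 4 verifies both conditions in concrete cases. Write $\mathcal B(\theta_0,\sigma):=\{\theta\in\Theta_0:\|\theta-\theta_0\|\le\sigma\}$.

THEOREM 3.1. *In Example 1.1 assume* (2.1), (2.2), (3.1) *and* (3.2). *For every $\theta_0\in\Theta_0$ and $\sigma>0$,*

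$$\mathcal R_n(\mathcal B(\theta_0,\sigma))\ge(1-o(1))J_n(w*\theta_0). \tag{3.3}$$

*There is one sequence of estimators $T_n$ such that, for every $\theta_0\in\Theta_0$ and every sequence $\sigma_n\to0$,*

$$\sup_{\theta\in\mathcal B(\theta_0,\sigma_n)}\mathbf E\|T_n-\theta\|^2\le(1+o(1))J_n(w*\theta_0). \tag{3.4}$$

*In particular $\mathcal R_n(\mathcal B(\theta_0,\sigma_n))\sim J_n(w*\theta_0)$ if $\sigma_n\to0$ slowly enough.*

PROOF. The function $p_0:=w*\theta_0$ lies in $C_0(\mathbb G)$, because both factors are in $L^2$.

*Step 1: Condition* A. Set aside $n_0=\lceil\sqrt n\rceil$ observations. Let $\hat s_n(\gamma)$ be $\sqrt n$ times the mean of $\gamma(X_k)$ over the others. Then $U\hat q=\bar\omega\hat s_n/\sqrt n$ satisfies (2.7).

If $\theta_n\to\theta_0$ in $L^2$, Scheffé's lemma gives $p_n:=w*\theta_n\to p_0$ in $L^1$. The bounded field $u\mapsto(\gamma_n+u)(X_k)$ has covariance and pseudo-covariance

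$$\tilde p_n(u-t)-\tilde p_n(\gamma_n+u)\overline{\tilde p_n(\gamma_n+t)},\qquad\tilde p_n(2\gamma_n+u+t)-\tilde p_n(\gamma_n+u)\tilde p_n(\gamma_n+t).$$

Since $|\tilde p_n|\le|\tilde w|$ and $2\gamma_n\to\infty$, these tend to $\tilde p_0(u-t)$ and 0. The central limit theorem applies to finite-dimensional projections in $L^2(F)$. Convergence of the covariances and of their traces gives tightness. So Condition A holds on $\mathcal B(\theta_0,\sigma_n)$ with $v=p_0$.

*Step 2: one estimator for all $\theta_0$.* From the $n_0$ reserved observations form the cut-off estimator on a symmetric compact set $Q$. Its bias is at most $\|\ell\mathbf 1_{Q^c}\|$, and it is a mean of bounded independent elements. Apply the bounded differences inequality and let $Q$ grow slowly. This gives an estimator $\check\theta$ and numbers $d_n\to0$ with $\sup_{\Theta_0}P(\|\check\theta-\theta\|>d_n)=o(1/n)$. By rounding we may take $\check\theta$ countably valued.

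Let $T_n$ be based on the other observations, have norm at most $\|\ell\|$, and be minimax to within $n^{-2}$ over $\mathcal B(\check\theta,d_n)$. Put $T_n=0$ if that ball is empty. Let $\theta\in\mathcal B(\theta_0,\sigma_n)$. Except with probability $o(V_n)$, the ball contains $\theta$ and lies in $\mathcal B(\theta_0,\sigma_n+2d_n)$. Step 1 and Theorem 2.1 now give (3.4).

*Step 3: majorants.* Functions with transforms supported in one compact set $Q$, and with a common integrable majorant $m$, have a common band-limited majorant. To see this, let $Q_1$ be a symmetric compact neighbourhood of 0, and put $\tilde k_1=\mathbf 1_{Q+Q_1}$ and $\tilde k_2=\mathbf 1_{Q_1}/\nu(Q_1)$. Each such function $f$ equals $f*(k_1k_2)$, so $|f|\le m*(|k_1|^2+|k_2|^2)$.

By Wiener's lemma, $1/\tilde w$ agrees on any compact set with the transform of an integrable function (Rudin (1962)). So each band-limited $f$ is the convolution of $w$ with a band-limited function. Hence $|f|\le C\,w*m$ for some constant $C$ and some band-limited probability density $m$.

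*Step 4: the centre of the prior.* We verify Condition B for $\Theta_n=\mathcal B(\theta_0,\sigma)$ and $v=p_0$. It suffices to treat $\varepsilon$ with $8\varepsilon\|\ell\|<\sigma$. Since $\ell(0)>1$, there are a band-limited density $\theta_*$ and $c>0$ with $|\tilde\theta_*|\le(1-3c)\ell$. Take a band-limited density $m_1$ and $c_1>0$ with $w*m_1\ge c_1e$. Choose $t_1\in(0,\frac12]$ with $t_1|\tilde m_1|\le c\ell$, and set $\eta:=\varepsilon t_1c_1/2$.

Now let a block prior be given. For $a\in A_n$ choose $u\in F$ with $\gamma=a+u\in E_n$, and use (3.1) with $Q\supset F-F$. Then $h=\sum_ah_a$, where

$$h_a=2\operatorname{Re}\frac{\bar a\,\{g_a*(\bar uk_\gamma)\}}{\sqrt n\,\tilde w(\gamma)},\qquad w*h_a=\frac2{\sqrt n}\operatorname{Re}(\bar ag_a). \tag{3.5}$$

By Step 3 there is a band-limited density $m_2$ such that $|h_a|\le Cm_2/\sqrt{n\rho(a)}$ and $|g_a|\le C\,w*m_2$, for all large $n$ and all $a\in A_n$. Choose $t_2\in(0,\frac12]$ with $t_2|\tilde m_2|\le c\ell$.

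Band-limited densities are $L^1$-dense among all densities, as one sees by approximating square roots in $L^2$. So some band-limited density $\kappa$ has $\kappa*p_0\ge p_0-\eta$ and $\|\kappa*\theta_0-\theta_0\|\le\sigma/4$. Put

$$\theta_1:=(1-\varepsilon)\kappa*\theta_0+\varepsilon\{(1-t_1-t_2)\theta_*+t_1m_1+t_2m_2\},\qquad v_1:=w*\theta_1 .$$

Then $\theta_1$ is a band-limited density with $|\tilde\theta_1|\le(1-c\varepsilon)\ell$ and $\|\theta_1-\theta_0\|\le\sigma/2$. Also $|g_a|\le Cv_1$, with a new constant $C$, and

$$v_1\ge(1-\varepsilon)e(p_0-\eta)+2\eta e\ge e\{(1-\varepsilon)p_0+\eta\}.$$

*Step 5: positivity.* Let $z_n:=(V_n\log n)^{1/4}$. Let $[h]$ be $h$ truncated at $\pm z_n\theta_1$, and put $\Delta(h):=\|h-[h]\|_1$. The $h_a(x)$ are independent, centered and bounded by $C\theta_1(x)/\sqrt{n\rho(a)}$. By Hoeffding's inequality, for some $c'>0$,

$$\mathbf E\Delta(h)\le\int_{z_n}^\infty2\exp(-c't^2/V_n)\,dt=O(n^{-k})\quad\text{for every }k. \tag{3.6}$$

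The same bound holds for $h-h_a$.

If $\Delta(h)\le n^{-k_0-1}$, let $\theta_h'$ be $\theta_1+[h]$ divided by its integral. Since $\int h\,d\mu=0$, that integral is within $\Delta(h)$ of 1. Otherwise let $\theta'_h:=\theta_1$. Put $\theta_h:=\kappa_n*\theta'_h$.

For large $n$ the supports of $\tilde\theta_1$ and $\tilde h$ are disjoint. So in the first case

$$|\tilde\theta_h|\le\frac{(1-c\varepsilon)\ell+n^{k_0}\ell\,\Delta(h)}{1-\Delta(h)}\le\ell ,$$

and in the second case $|\tilde\theta_h|\le\ell$ is clear. Furthermore $\tilde\theta_h\to\tilde\theta_1$ uniformly on compact sets and uniformly in $h$. By dominated convergence, $\theta_h\in\mathcal B(\theta_0,\sigma)$ for large $n$.

In the first case $|\tilde\theta_h-\tilde h|\le o(1)|\tilde h|+2\ell/n$ on $S_n$, and $\|h\|^2=O(V_n)$. The second case has probability $O(n^{-2})$ by (3.6). This proves (i).

*Step 6: the limit experiment.* A sample from $w*\theta_h$ is a randomization of a sample from $w*\theta_h'$. Let $p_a:=w*\theta'_{h-h_a}$. This density does not involve $g_a$, and $|p_a-v_1|=O(z_n)v_1$ uniformly. By (3.6),

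$$\mathbf E\|w*\theta'_h-p_a-w*h_a\|_1=O(n^{-2}).$$

This also holds given $g_a=g$, because the prior probabilities are bounded below. Up to $O(1/n)$ in total variation, we may therefore take the sample to have density $p_a+2n^{-1/2}\operatorname{Re}(\bar ag)$.

The scores $2\operatorname{Re}(\bar ag)/p_a$ are uniformly bounded and are centered under $p_a$. Their covariances equal

$$2\operatorname{Re}\int g\overline{g'}/v_1\,d\mu+2\operatorname{Re}\int\bar a^2gg'/v_1\,d\mu+o(1).$$

The second term tends to 0 by the Riemann–Lebesgue lemma, since $2a_n\to\infty$. A Taylor expansion of the log-likelihoods and the central limit theorem give the normal limit with covariances (2.10), uniformly in the other $g_b$. This proves (ii), and Theorem 2.2 yields (3.3). ∎

THEOREM 3.2. *Under the assumptions of Theorem 3.1, $\mathcal R_n(\Theta_0)\le(1+o(1))J_n^*$. Moreover:*

(a) *If $\Gamma$ is totally disconnected, in particular if $\mathbb G$ is compact, then $\mathcal R_n(\Theta_0)\sim J_n^*$.*

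(b) *If $\rho$ is not identically 1 on the connected component of 0 in $\Gamma$, in particular if $\mathbb G=\mathbb R^d$, then $\limsup\mathcal R_n(\Theta_0)/J_n^*<1$.*

*Thus, when $\rho<1$ away from 0, the formula $J_n^*$ is exact if and only if $\Gamma$ is totally disconnected.*

PROOF. Consider the error of the pair $(\hat s_n(\gamma+u),\hat s_n(\gamma))$. By the calculation in Step 1, its law is within $o(1)$, in bounded Lipschitz distance, of the circular normal law with unit variances and correlation $\tilde p(u)$. This is uniform in $\theta\in\Theta_0$, $\gamma\in E_n$ and $u$ in a compact set. As in Lemma 2.2(b), bounded Lipschitz rules come arbitrarily close to $r(\tau)$ and $r(\tau,c)$. The proof of Theorem 2.1 with $F=\{0\}$ now gives the first assertion.

(a) The compact open subgroups $\Lambda$ form a base at 0. Their annihilators $H$ are compact open subgroups, and they eventually contain any compact subset of $\mathbb G$. The uniform density $\theta_0$ on $H$ has transform $\mathbf 1_\Lambda$, so $\theta_0\in\Theta_0$ for small $\Lambda$. Also $w*\theta_0\ge\theta_0\int_Hw\,d\mu$. Lemmas 2.2(a) and 2.4 give $J_n(w*\theta_0)\ge J_n^*\int_Hw\,d\mu$. Apply (3.3) and let $\Lambda$ shrink.

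(b) We use the reserved observations to find a lag at which the correlation is neither 0 nor 1. The union of the one-parameter subgroups is dense in the component of 0 (Hewitt and Ross (1963), Theorem 25.20). So there is a continuous homomorphism $\xi:\mathbb G\to\mathbb R$ such that the characters $u_t=\exp(it\xi)$ satisfy $\zeta:=1-\rho(u_1)>0$. With $D:=\xi(X_1)-\xi(X_2)$, put

$$\varphi(t):=|\tilde p(u_t)|^2=\mathbf E\cos(tD),\qquad\Psi(t):=\mathbf E\min(1,t^2D^2).$$

Then $1-\varphi\le2\Psi$, so $\Psi(1)\ge\zeta/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical version of $\Psi$ from disjoint pairs is consistent, uniformly in $t$ and $\theta$. Half of the reserved observations thus give a $\hat t\in(0,1]$ with $\zeta/8\le\Psi(\hat t)\le\zeta/4$, with probability tending to 1 uniformly in $\theta$.

On this event $\varphi\ge\frac12$ on $[0,\hat t]$. Since $1-(\sin x)/x\ge\min(1,x^2)/7$, the mean of $1-\varphi$ over $[0,\hat t]$ is at least $\zeta/56$. Hence $1-\varphi\ge\zeta/112$ on a fraction at least $\zeta/112$ of that interval.

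Draw $\lceil\log n\rceil$ uniform points $t$ from the interval, and estimate each $\tilde p(u_t)$ from the other half of the reserved observations. By Chebyshev's inequality these estimates are simultaneously consistent. Let $\hat u$ be the $u_t$ whose estimate has the smallest modulus. With probability tending to 1, uniformly in $\theta$,

$$\tilde p(\hat u)\in\mathcal A:=\{c\in\mathbb C:\tfrac12\le|c|^2\le1-\zeta/200\}.$$

The maximal risk of a bounded Lipschitz rule is continuous in $c$, so $r(\tau,c)$ is upper semicontinuous in $c$. By Lemma 2.4, $\bar r(\tau):=\max_{c\in\mathcal A}r(\tau,c)<r(\tau)$. Both functions are continuous, by the scaling argument in Lemma 2.2(a).

By compactness, for each $\tau$ finitely many bounded Lipschitz rules suffice to achieve $\bar r(\tau)+\varepsilon$ on $\mathcal A$. A suitable one can be selected from any sufficiently accurate estimate of $c$. Repeat the proof of Theorem 2.1 with $F=\{0,\hat u\}$, conditionally on the preliminary stage. When that stage fails the risk is still $O(V_n)$, because the rules are bounded. We obtain

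$$\mathcal R_n(\Theta_0)\le\int\frac{\bar r(\tau_n)}{n\rho}\,d\nu+o(V_n),$$

and (2.2) completes the proof. ∎

Call an estimator a *linear filter* if its transform is a nonrandom function times the empirical characteristic function. Spectral cut-off, Tikhonov and deconvolution kernel estimators with nonrandom tuning are of this kind.

THEOREM 3.3. *Under the assumptions of Theorem 3.1, any sequence of linear filters has maximal risk at least $(1-o(1))J_n^{\rm lin}$ over each ball $\mathcal B(\theta_0,\sigma)$ with $\theta_0\in\Theta_0$ and $\sigma>0$. Furthermore $\liminf J_n^{\rm lin}/J_n^*>1$.*

PROOF. Use the construction in the proof of Theorem 2.2, with a window from Lemma 2.1 for $Q=Q_0$ and with $\tilde g_a=\pm\tau(a)\Phi\chi$. Then $|\tilde g_a|=\tau(a)$ on $F_0$. By Condition B(i), some realization satisfies $\|\tilde\theta_h-\tilde h\|_{S_n}^2=o(V_n)$.

On $S_n$ the empirical characteristic function has variance $(1-o(1))/n$. Minimizing over the multiplier at each frequency shows that the risk at $\theta_h$ is at least

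$$(1-o(1))\int_{S_n}\frac{|\tilde\theta_h|^2}{1+n\rho|\tilde\theta_h|^2}\,d\nu .$$

The map $x\mapsto x(1+n\rho x^2)^{-1/2}$ is 1-Lipschitz, so $\tilde\theta_h$ may be replaced by $\tilde h$ at a cost $o(V_n)$. Letting $\varepsilon\to0$ and $M\to\infty$ gives the first claim.

Projecting the rule $\tau^2y/(1+\tau^2)$ onto the disc of radius $\tau$ strictly lowers its risk at every point of the disc. By compactness $r(\tau)<\tau^2/(1+\tau^2)$. The second claim follows from continuity and (2.2). ∎

In the regression model there is no positivity constraint, and the exact risk can be found over the whole class.

THEOREM 3.4. *In Example 1.2 assume* (2.1) *and* (2.2). *Then $\mathcal R_n(\Theta_0)\sim J_n(v)$ with $v=1/(\mathcal If_1)$.*

PROOF. For Condition B take $\eta=\varepsilon\min v$, $v_1=v$ and $\theta_h=h$. After the known blocks are subtracted, the regression function is $2n^{-1/2}\operatorname{Re}(\bar ag)$. A location model with finite Fisher information and uniformly bounded regressors is locally asymptotically normal (Hájek and Šidák (1967)). Here the covariances are $4\mathcal I\int\operatorname{Re}(\bar ag)\operatorname{Re}(\bar ag')f_1\,d\mu$, and they tend to (2.10) by the Riemann–Lebesgue lemma. Theorem 2.2 gives the lower bound.

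For the upper bound, $Y\gamma(Z)/f_1(Z)$ is unbiased for $\tilde p(\gamma)$ and has uniformly bounded variance. This gives (2.7). From $n_0$ observations it also gives a cut-off estimator $\check p$ with

$$\sup_{\Theta_0}\mathbf E\|\check p-p\|^2\le C\int\min(\rho\ell^2,1/n_0)\,d\nu=o(n_0^{-1/2}).$$

The last step is dominated convergence, since $\sqrt{n_0}\min(\rho\ell^2,1/n_0)\le\ell|\tilde w|\in L^1(\nu)$. Choose $n_0=o(n)$ so that this bound is $o(n^{-1/2})$.

Approximate $-f_2'/f_2$ in $L^2(f_2)$ by a smooth compactly supported function, and then center and rescale it. This gives a bounded $\psi$ with two bounded derivatives such that $\mathbf E\psi(E)=0$, $\mathbf E\psi'(E)=1$ and $\mathbf E\psi^2(E)\le(1+\varepsilon)/\mathcal I$. Put

$$\hat s_n(\gamma):=\sqrt n\Big\{(\mathcal F\check p)(\gamma)+\frac1{n-n_0}\sum_{k>n_0}\frac{\psi(Y_k-\check p(Z_k))\,\gamma(Z_k)}{f_1(Z_k)}\Big\}.$$

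Since $\mathbf E\psi(E+x)=x+O(x^2)$, the conditional bias is $O(\sqrt n\|\check p-p\|^2)=o_P(1)$, uniformly in $\gamma$. Since $\mathbf E\psi^2(E+x)=\mathbf E\psi^2(E)+O(|x|)$, the conditional covariances converge to those of $N_{v'}$, where $v':=\mathbf E\psi^2(E)/f_1$. The pseudo-covariances tend to 0 because $2\gamma_n\to\infty$.

Windows are finite here, so the central limit theorem gives Condition A with $v'\le(1+\varepsilon)v$. Apply Theorem 2.1 and Lemma 2.2(a), and let $\varepsilon\to0$. ∎

## 4. Some examples

The first example supplies constants for the usual polynomial rates. The second shows how large the effect of correlation can be. The third concerns a noncompact group on which the global risk is explicit. All three are instances of Example 1.1.

*Example 4.1.* Let $\mathbb G$ be $\mathbb R^d$ or $\mathbb T^d=[0,2\pi)^d$, with Lebesgue measure. Suppose that $\ell(0)>1$ and

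$$\ell(t)\sim L|t|^{-\alpha},\qquad|\tilde w(t)|\sim B|t|^{-\beta}\qquad\text{as }|t|\to\infty,$$

where $\alpha,\beta>d/2$. On $\mathbb R^d$ suppose also that the partial derivatives of $\tilde w$ up to order $d+1$ exist for large $|t|$ and are $O(|t|^{-\beta})$. An instance is $\tilde w(t)=(1+|t|^2)^{-\beta/2}$.

Put $t_n:=(nL^2B^2)^{1/(2\alpha+2\beta)}$ and $E_n:=\{t_n^{1/2}\le|t|\le t_n^2\}$. After rescaling by $t_n$, the function $\tau_n$ tends to $|t|^{-\alpha-\beta}$, and $\lambda_n$ tends to the law with density proportional to $\min(|t|^{-2\alpha},|t|^{2\beta})$. This gives (2.1) and (2.2). For (3.2) take $\tilde\kappa_n(t)=\exp(-|t|^2/t_n^6)$. For (3.1) on $\mathbb R^d$, multiply $\tilde w(\gamma)/\tilde w(\gamma+u)$ by a fixed smooth cut-off function. Integration by parts then gives $|k_\gamma(x)|\le C(1+|x|)^{-d-1}$.

By dominated convergence, $J_n(v)\sim\mathcal C(r_v)\,n^{-(2\alpha-d)/(2\alpha+2\beta)}$, where

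$$\mathcal C(f):=(2\pi)^{-d}L^2(LB)^{(d-2\alpha)/(\alpha+\beta)}\int_{\mathbb R^d}|t|^{2\beta}f(|t|^{-\alpha-\beta})\,dt . \tag{4.1}$$

For $d=2$ this is the rate in Example 4.2 of van Rooij and Ruymgaart (2001). On both groups the local minimax constant at $\theta_0$ is $\mathcal C(r_{w*\theta_0})$. On the torus the global constant is $\mathcal C(r)$. On $\mathbb R^d$ the normalized global risk has lower limit at least $\sup_{\theta_0}\mathcal C(r_{w*\theta_0})$ and upper limit strictly below $\mathcal C(r)$. So with the same $\alpha,\beta,L,B$, deconvolution is strictly easier on $\mathbb R^d$ than on the torus.

*Example 4.2.* On $\mathbb R^d$, under the conditions of Example 4.1,

$$\inf_{\theta_0\in\Theta_0}\mathcal C(r_{w*\theta_0})=0. \tag{4.2}$$

To prove this, let $v_k$ be uniform on the points $x_j=(3^j,0,\dots,0)$, $1\le j\le k$, with $k\ge2$. Then $N_{v_k}(u)=k^{-1/2}\sum_jZ_j\exp(i3^ju_1)$, with independent standard complex normal $Z_j$. Take $F=[0,2\pi]^d$, on which these exponentials are orthogonal.

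Given $y=s+N_{v_k}$, let $\hat s$ be closest to $y$ among the functions that are bounded by $\tau$ and differ from $y$ by an element of the span of the exponentials. The true $s$ is such a function. So $\hat s-s$ lies in the span and is bounded by $2\tau$. Sidon's inequality for lacunary series states that $\sum|c_j|\le C\sup_x|\sum c_j\exp(i3^jx)|$, with an absolute constant $C$ (Rudin (1962), Section 5.7). Hence

$$\|\hat s-s\|_F^2\le2\operatorname{Re}\langle N_{v_k},\hat s-s\rangle_F\le4C\tau\,\nu(F)\,k^{-1/2}\max_j|Z_j| ,$$

and therefore $r_{v_k}(\tau)\le C'\tau\sqrt{(\log k)/k}$.

Fix $\theta_*\in\Theta_0$. The mixture $\theta_0:=k^{-1}\sum_j\theta_*(\cdot-zx_j)$ also lies in $\Theta_0$. As $z\to\infty$, the law $w*\theta_0$, rescaled by $1/z$, tends weakly to $v_k$. The corresponding Gaussian fields then converge in law on every window. Since $r_v$ is invariant under dilations of $v$, Lemma 2.2(b) gives $\limsup_{z\to\infty}r_{w*\theta_0}(\tau)\le r_{v_k}(\tau)$. All these functions are bounded by $\min(\tau^2,1)$. Letting $z\to\infty$ and then $k\to\infty$ in (4.1) proves (4.2).

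By Theorem 3.3, the local constant of any linear filter is at least $\mathcal C(\tau\mapsto\tau^2/(1+\tau^2))$, at every $\theta_0$. The local inefficiency of linear filters is thus unbounded over $\Theta_0$. This contrasts with the bound of Donoho *et al.* (1990) for independent coordinates.

*Example 4.3.* Let $\mathbb G=\Gamma=\mathbb Q_b$ be the $b$-adic numbers for a prime $b$, with the unit ball of measure 1. Take $\ell(t)=L\max(1,|t|)^{-\alpha}$ and $\tilde w(t)=\max(1,|t|)^{-\beta}$, where $L>1$ and $\alpha,\beta>\frac12$. Then $w$ is a mixture of uniform densities on balls.

Choose $t_n$ and $E_n$ as in Example 4.1, with $B=1$, and let $\tilde\kappa_n=\mathbf 1_{\{|t|\le t_n^2\}}$. By the ultrametric inequality, the ratios in (2.1) and (3.1) are eventually equal to 1. The $\lambda_n$-masses of the spheres decrease geometrically away from the radius $t_n$, and $V_n\asymp t_n^{1-2\alpha}$. So all the conditions hold, and Theorem 3.2(a) gives

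$$\mathcal R_n(\Theta_0)\sim\frac{1-1/b}{n}\sum_{k\ge1}b^{k(1+2\beta)}\,r\big(L\sqrt n\,b^{-k(\alpha+\beta)}\big).$$
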